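# Optimal Rates for Cooperative Tracking under Shared Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ networked agents whose costs depend on latent Gaussian parameters with common, unknown linear dynamics. After $N$ noisy gradients each, they must follow the minimizer of their total cost with no further measurements. The guarantee of Tripathi and Raissi (2026) for this problem contains a bias that does not vanish with $N$ and a forecast term that grows with $m$. In their setting, we give a distributed scheme whose tracking error is $O(m^{-1/2})$ and approaches that of a centralized benchmark that knows the model. At $h$ steps after the last gradient, its mean squared distance to the benchmark is at most of order

$$\frac{\rho^{2h}}{m}\Big(\min\Big\{1,\frac{h^2}{mN}\Big\}+\min\Big\{\zeta^2,\frac1N\Big\}\Big),$$

where $\rho$ bounds the decay rate of the dynamics and $\zeta$ is the unknown heterogeneity of the agents. We prove a matching lower bound for all methods, including centralized ones. For the error summed over all horizons, the optimal rate needs neither invertibility nor controllability.

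## 1 Introduction

Many networked systems must keep making a common decision after their measurements have stopped. If the cost is driven by hidden parameters, the agents have to learn how these evolve and then forecast them. Tripathi and Raissi (2026), henceforth TR, formulated this problem and bounded the tracking error of a scheme based on windowed reconstruction and instrumental variables. Their bound has three limitations:

- It contains a bias that no amount of data removes.
- It adds up the forecast errors of the agents, and so grows like $\sqrt m$ for identical agents.
- It holds on a good event, under a stability condition that their own bias bound cannot meet (Section 4.2).

In this paper we remove these limitations and determine the optimal rate. We compare each agent with a benchmark that knows the model and sees all the data. Randomized exploration gives unbiased moments, and a network test decides whether to pool them. The learned model is unchanged when any agent's data change sign, so the forecast errors cancel across agents although they share that model. The resulting bound matches a lower bound in the number of agents, the sample size, the horizon, and the heterogeneity, with no logarithmic factors.

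**Related work.** Tripathi, Al Makdah, and Pasqualetti (2025) treat one agent without noise. Tripathi, Pasqualetti, and Raissi (2026) treat one agent with noise and an unknown operating point, and their bound has the same bias as TR's. Unbiased autocovariance estimates from randomly sampled states appear in Rao et al. (2017) and Dalle and De Castro (2021), and our Step 1 adapts that idea. Zhang et al. (2025) analyze instrumental variables with noisy states, and Wang, Toso, and Anderson (2023) pool measured states across systems. These four papers bound the error in the dynamics rather than in a network decision.

For a single system, Tsiamis, Matni, and Pappas (2020) bound the error of a learned Kalman filter, and Somalwar et al. (2026) compare multi-step predictors asymptotically. The rate $(mN)^{-1/2}+\min\{\zeta,N^{-1/2}\}$ is known in multi-task estimation with independent samples (Chen et al., 2021; Duan and Wang, 2023), and our test is in the spirit of their choice between pooling and local training. We also use gradient tracking (Xu et al., 2015; Nedić, Olshevsky, and Shi, 2017), the weighted inverse bound of Combes and Thomas (1973), and a sign symmetry that Dufour (1985) used to prove that autoregressive forecasts are unbiased. To our knowledge, the comparison with the known-model benchmark and the matching lower bound are new for this problem.

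Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|Z\|_{L^q}:=(\mathbb E\|Z\|^q)^{1/q}$ for $q\ge2$. For $v=(v_1,\dots,v_m)$ we write

$$|v|_m:=\Big(\frac1m\sum_i\|v_i\|^2\Big)^{1/2},\qquad |v|_{m,q}:=\Big(\frac1m\sum_i\|v_i\|_{L^q}^2\Big)^{1/2}.$$

Minkowski's inequality gives $\||v|_m\|_{L^q}\le|v|_{m,q}$.

## 2 Problem setup

Agents $1,\dots,m$ exchange messages along the edges of a graph. They wish to follow a minimizer $x^*(t)$ of

$$F(x,\theta(t)):=\frac1m\sum_{i=1}^mf_i(x,\theta_i(t)),\qquad f_i(x,\theta_i):=f_i^0(x)+g_i(x)^\top\theta_i. \tag{1}$$

Here $x\in\mathbb R^n$, $\theta_i\in\mathbb R^p$, and agent $i$ knows the $C^2$ functions $f_i^0$ and $g_i$. Let $C_i(x):=\partial g_i^\top/\partial x$. The parameters obey

$$\theta_i(t+1)=A\theta_i(t)+w_i(t),\qquad w_i(t)\sim\mathcal N(0,Q_i), \tag{2}$$

where $A$ and the $Q_i$ are unknown. We take $\theta_i(0)\sim\mathcal N(0,\Sigma_i)$, with $\Sigma_i=A\Sigma_iA^\top+Q_i$. The supplementary material covers a non-stationary start.

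**Data collection:** At each time $0\le t<N$, agent $i$ obtains one noisy gradient at a point $x_i^{\rm e}(t)$ of its choice. Subtracting $\nabla f_i^0$ leaves

$$y_i(t)=C_i(x_i^{\rm e}(t))\theta_i(t)+v_i(t),\qquad v_i(t)\sim\mathcal N(0,R_i), \tag{3}$$

with $R_i$ known. All noises and initial states are independent. For $t\ge N$, the *horizon* is $h:=t-N+1$.

We assume the following for all $i$ and $x$.

- **(A1)** $\nabla_x^2F(x,0)\succeq\mu I\succ0$, $\|\nabla^2f_i^0(x)\|\le L$, $\|\nabla f_i^0(0)\|\le L_0$, $\|C_i(x)\|\le\Gamma$, and $C_i$ is $\ell$-Lipschitz.
- **(A2)** $\|A^j\|\le C_\rho\rho^j$ for all $j\ge0$, with $\rho\in(0,1)$. Also, $Q_i\preceq Q_{\max}I$ and $0\prec R_{\min}I\preceq R_i\preceq R_{\max}I$.
- **(A3)** Agent $i$ has probe points $x_{i,1},\dots,x_{i,k}$ whose matrices $C_{i,a}:=C_i(x_{i,a})$ satisfy $G_i:=\frac1k\sum_aC_{i,a}^\top C_{i,a}\succeq\alpha_0I\succ0$.
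- **(A4)** The mixing matrix $W$ is symmetric, doubly stochastic, and supported on the graph and its self-loops, with $\sigma:=\|W-\mathbf 1\mathbf 1^\top/m\|<1$.

The agents know $m$ and the constants in these assumptions. The scheme of TR does not use the bounds in (A2), and we explain in the supplementary material how to proceed without them.

We do not require every realized cost to be convex. Let

$$\Theta:=\{\theta:\mu I\preceq\nabla_x^2F(x,\theta)\preceq LI\ \text{ for all }x\},\qquad \pi_0:=\mathbb P(\theta(t)\notin\Theta).$$

The set $\Theta$ is convex and contains $0$. TR assume controllability and $\|\nabla_x^2f_i(x,\theta_i(t))\|\le L$ for every realization. Since $\theta_i(t)$ then has full support and the Hessian is affine in $\theta_i$, each $g_i$ must be affine. Their setting therefore has $\ell=0$ and $\pi_0=0$.

Our benchmark is

$$\theta^\circ(t):=\mathbb E[\theta(t)\mid\text{all data}],\qquad x^\circ(t)\in\arg\min_xF(x,\theta^\circ(t)). \tag{4}$$

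Minimizers exist by coercivity, and we fix measurable choices. Because $F$ is affine in $\theta$, the decision $x^\circ(t)$ minimizes the expected cost given the data and the true model.

We call $\mathbb E\|\hat x-x^\circ(t)\|^2$ the *excess error* of a data-based decision $\hat x$. When $\ell=0$, the excess expected cost lies between $\mu/2$ and $L/2$ times this quantity. If the $f_i^0$ are also quadratic, then $x^\circ(t)=\mathbb E[x^*(t)\mid\text{all data}]$, and the excess error equals $\mathbb E\|\hat x-x^*(t)\|^2-\mathbb E\|x^\circ(t)-x^*(t)\|^2$.

Finally, let $\bar Q$ and $\bar\Sigma$ be the averages of the $Q_i$ and $\Sigma_i$. The *heterogeneity* and the *margin* are

$$\zeta:=\Big(\frac1m\sum_i\|Q_i-\bar Q\|^2\Big)^{1/2},\qquad \nu:=\sigma_{\min}(A)\,\lambda_{\min}(\bar\Sigma). \tag{5}$$

The agents know neither. The assumptions of TR give $\nu>0$. We allow $\nu=0$, with $1/0=\infty$.

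## 3 Cooperative identification and tracking

The scheme estimates moments locally, identifies the model cooperatively, forecasts, and optimizes over the network. Fix $\bar\rho\in(\rho,1)$ and put $\rho_1:=(\rho+\bar\rho)/2$. Let $d\ge1$ be the least integer with $C_\rho\rho^d\le\rho_1^d$, and let $J:=d+p$. The quantities to be learned are

$$M_{j,i}:=A^j\Sigma_i,\qquad S_{a,i}:=C_{i,a}\Sigma_iC_{i,a}^\top .$$

By (A2), $\|M_{j,i}\|\le c_M\rho^j$ with $c_M:=C_\rho^3Q_{\max}/(1-\rho^2)$. A sum with weights $\omega_{il}:=(W^\tau)_{il}$ takes $\tau$ consensus rounds.

**Step 1** (Local moments): For each $t<N$, agent $i$ draws $a_i(t)$ uniformly from $\{1,\dots,k\}$, independently of everything else, and queries $x_{i,a_i(t)}$. With $z_i(t):=G_i^{-1}C_{i,a_i(t)}^\top y_i(t)$ and $N':=N-J$, it computes

$$\hat M_{j,i}:=\frac1{N'}\sum_{t<N'}z_i(t+j)z_i(t)^\top,\qquad \hat S_{a,i}:=\frac k{N'}\sum_{t<N'}\mathbb I\{a_i(t)=a\}\,y_i(t)y_i(t)^\top-R_i \tag{6}$$

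for $1\le j\le J$ and $1\le a\le k$. Let $\hat\phi_i$ be the vector of all their entries, and let $\phi_i$ be the corresponding vector for $M_{j,i}$ and $S_{a,i}$. Then $\phi_i=X_i\beta_i$, where $\beta_i$ lists the entries of $M_{0,i},\dots,M_{J,i}$ and $X_i$ is the known linear map

$$X_i:(M_0,\dots,M_J)\mapsto\big((C_{i,a}M_0C_{i,a}^\top)_{a\le k},M_1,\dots,M_J\big).$$

The exploration design matters. Take $g_i(x)=(\sin x,-\cos x)^\top$ and $Q_i=I$, and alternate between the queries $0$ and $\pi/2$. This sequence is persistently exciting in the sense of TR. However, each coordinate is seen only at times of one parity, so $A=\rho I$ and $A=-\rho I$ produce data with the same law.

**Step 2** (Cooperative identification): Agent $i$ first computes the pooled least-squares estimate

$$\hat\beta_i:=H_i^\dagger\sum_l\omega_{il}X_l^\top\hat\phi_l,\qquad H_i:=\sum_l\omega_{il}X_l^\top X_l. \tag{7}$$

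Its block of lag $j\ge1$ is $\bar M_{j,i}:=\sum_l\omega_{il}\hat M_{j,l}$. A second consensus tests whether pooling fits the data:

$$\tilde\phi_i:=\begin{cases}X_i\hat\beta_i&\text{if }\sum_l\omega_{il}\|\hat\phi_l-X_l\hat\beta_l\|^2\le6b_N^2,\\ \hat\phi_i&\text{otherwise.}\end{cases} \tag{8}$$

The threshold is $b_N:=c_Vc_D\sqrt{20(kn^2+Jp^2)/N}$, with $c_V:=R_{\max}+2\Gamma^2c_M/(1-\rho)$ and $c_D:=\max\{k,\Gamma^2/\alpha_0^2\}$. Denote the blocks of $\tilde\phi_i$ by $\tilde S_{a,i}$ and $\tilde M_{j,i}$. Each $\tilde S_{a,i}$ is symmetric, since the maps in (7) commute with transposition at lag zero.

Next, agent $i$ estimates $A^d$ by the solution of least Frobenius norm of the convex problem

$$\hat B_i\in\arg\min_{\|B\|\le C_\rho\rho^d}\ \sum_{j=1}^p\Big(\|\hat M_{j+d,i}-B\hat M_{j,i}\|_F^2+m\|\bar M_{j+d,i}-B\bar M_{j,i}\|_F^2\Big). \tag{9}$$

The same problem with $1$ in place of $d$ defines an estimate $\hat A_i$ of $A$. The moments are then extended to all lags by

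$$\check M_{j+ld,i}:=\big[\hat B_i^{\,l}\tilde M_{j,i}\big]_{c_M\rho^{j+ld}},\qquad 1\le j\le d,\quad l\ge0, \tag{10}$$

where $[M]_c:=M\min\{1,c/\|M\|\}$.

**Step 3** (Local forecast): Let $Y_i:=\operatorname{col}(y_i(N-1),\dots,y_i(0))$. For $0\le s<N$, put $a[s]:=a_i(N-1-s)$ and $C_{[s]}:=C_{i,a[s]}$. Given the probes, $Y_i$ is Gaussian with a covariance $V_i$. Its diagonal blocks are $S_{a[s],i}+R_i$, and its block $(s,s')$ for $s<s'$ is $C_{[s]}M_{s'-s,i}C_{[s']}^\top$. The covariance $U_i(h)$ between $\theta_i(t)$ and $Y_i$ has blocks $M_{h+s,i}C_{[s]}^\top$. As the agents are independent, $\theta_i^\circ(t)=U_i(h)V_i^{-1}Y_i$.

Substituting $\tilde S$ and $\check M$ for $S$ and $M$ gives matrices $\check U_i(h)$ and $\check V_i$. The forecast is

$$\hat\theta_i(t):=\check U_i(h)\hat V_i^{-1}Y_i,\qquad \hat V_i:=\check V_i+\big(R_{\min}-\lambda_{\min}(\check V_i)\big)_+I. \tag{11}$$

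**Step 4** (Network optimization): The agents run $r$ gradient-tracking iterations per time step. Iteration $u\ge0$ uses $\gamma_i^u:=\nabla_xf_i\big(x_i^u,\hat\theta_i(N+\lfloor u/r\rfloor)\big)$ and performs

$$s_i^u=\sum_l\omega_{il}\big(s_l^{u-1}+\gamma_l^u-\gamma_l^{u-1}\big),\qquad x_i^{u+1}=\sum_l\omega_{il}\big(x_l^u-s_l^u/L\big), \tag{12}$$

starting from $x_i^0=s_i^{-1}=\gamma_i^{-1}=0$. The decision at time $t$ is $x_i(t):=x_i^{hr}$.

> **Algorithm 1** (agent $i$)
> 1. For $t<N$, query a random probe and store $y_i(t)$.
> 2. At $t=N$, compute (6)–(10), using $2\tau$ communication rounds.
> 3. For each $t\ge N$, compute (11), run $r$ iterations of (12), and output $x_i(t)$.

## 4 Main results

For $t\ge N$ we use the decomposition

$$\|x_i(t)-x^*(t)\|\le\underbrace{\|x^\circ(t)-x^*(t)\|}_{\text{benchmark error}}+\underbrace{\|x_i(t)-x^\circ(t)\|}_{\text{distance to the benchmark}}. \tag{13}$$

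We write $\lesssim$ for inequality up to a constant that depends only on $n,p,\bar\rho$, the constants in (A1)–(A3), and the moment order $q$. Generic constants $c$ have the same dependence. In particular, they do not depend on $m,N,t,\tau,r,\zeta,\nu$, or the graph. In Sections 4.1 and 4.2 we assume (A1)–(A4), $N\ge2J$, and $\sigma^\tau\le1/(2m)$. Proofs are in the supplementary material.

### 4.1 Moments and cooperative identification

**Lemma 1 (Moment error).** *The errors $\xi_i:=\hat\phi_i-\phi_i$ are independent and have mean zero. They satisfy $\mathbb E\|\xi_i\|^2\le b_N^2$ and $\|\xi_i\|_{L^q}\lesssim N^{-1/2}$.*

After the test (8), the accuracy of the moments is governed by

$$\epsilon:=\frac1{\sqrt{mN}}+\min\Big\{\zeta,\frac1{\sqrt N}\Big\}. \tag{14}$$

**Theorem 2 (Identification error).** *Let $\Delta_i:=\|\hat B_i-A^d\|$. For every agent $i$ and every $q\ge2$,*

$$\|\hat A_i-A\|_{L^q}+\|\Delta_i\|_{L^q}\lesssim\frac1{\nu\sqrt{mN}} .$$

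*Moreover, there are random variables $\delta_i\ge0$ with $|\delta|_{m,q}\lesssim\epsilon$ such that, for all $a$ and all $s\ge1$,*

$$\|\tilde S_{a,i}-S_{a,i}\|\le\delta_i,\qquad \|\check M_{s,i}-M_{s,i}\|\lesssim\min\big\{\bar\rho^{\,s}\delta_i,\ \rho^s(\delta_i+s\Delta_i)\big\}. \tag{15}$$

The bound on $\hat A_i$ has neither the bias term nor the heterogeneity term of TR. The number of consensus rounds it needs does not depend on $N$.

### 4.2 Tracking

The rate at horizon $h$ is

$$\epsilon_h:=\min\Big\{\rho^h,\ \ \bar\rho^{\,h}\epsilon,\ \ \rho^h\Big(\epsilon+\frac h{\nu\sqrt{mN}}\Big)\Big\}. \tag{16}$$

The second entry needs no margin. The third gives the sharp dependence on $h$ when $\nu>0$.

**Lemma 3 (Forecast error).** *For all $t\ge N$ and $q\ge2$, we have $|\hat\theta(t)-\theta^\circ(t)|_{m,q}\lesssim\epsilon_h$.*

The next lemma shows that the common decision is more accurate than the individual forecasts by a factor $\sqrt m$.

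**Lemma 4 (Gradient tracking).** *Let $\kappa:=L/\mu$ and $\lambda:=1-1/(2\kappa)$. Suppose that $\sigma^\tau\le1/(16\kappa)$ and $\lambda^r\le\rho/2$. Then, for all $i$ and $t\ge N$,*

$$\|x_i(t)-x^\circ(t)\|_{L^2}\lesssim\frac{|\hat\theta(t)-\theta^\circ(t)|_{m,4}+\rho^h\pi_0^{1/4}}{\sqrt m}+\rho^h\big(\lambda^r+\sqrt m\,\sigma^\tau\big).$$

**Theorem 5 (Distributed tracking error).** *Under the hypotheses of Lemma 4, for every agent $i$ and every $t\ge N$,*

$$\|x_i(t)-x^\circ(t)\|_{L^2}\lesssim\underbrace{\frac{\epsilon_h}{\sqrt m}}_{\text{(i) learning}}+\underbrace{\rho^h\big(\lambda^r+\sqrt m\,\sigma^\tau\big)}_{\text{(ii) network}}+\underbrace{\frac{\rho^h\pi_0^{1/4}}{\sqrt m}}_{\text{(iii) curvature failure}}, \tag{17}$$

*and $\|x^\circ(t)-x^*(t)\|_{L^2}\lesssim m^{-1/2}$. If $\pi_0=0$ and $\lambda^r+\sqrt m\sigma^\tau\le1/(m\sqrt N)$, then*

$$\mathbb E\|x_i(t)-x^*(t)\|\le\mathbb E\|x^\circ(t)-x^*(t)\|+\frac{c\,\epsilon_h}{\sqrt m},\qquad \mathbb E\|x_i(t)-x^\circ(t)\|^2\lesssim\frac{\epsilon_h^2}m, \tag{18}$$

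$$\sum_{t\ge N}\mathbb E\|x_i(t)-x^\circ(t)\|^2\lesssim\frac1{m^2N}+\frac1m\min\Big\{\zeta^2,\frac1N\Big\}. \tag{19}$$

*Finally, if $\ell=0$, then every data-based decision $\hat x$ satisfies*

$$\|x^\circ(t)-x^*(t)\|_{L^2}\le\min\Big\{\frac{\Gamma}{\mu\sqrt m}\,|\theta(t)-\theta^\circ(t)|_{m,2},\ \sqrt\kappa\,\|\hat x-x^*(t)\|_{L^2}\Big\}. \tag{20}$$

Theorem 5 improves the distributed tracking theorem of TR in four ways.

1. **No bias.** In their setting, the distance to the benchmark tends to zero as $N\to\infty$.
2. **A factor $m$.** For identical agents their forecast term is of order at least $\sqrt m$. The entire tracking bound in (18) is $O(m^{-1/2})$.
3. **Attainable hypotheses.** They require $\rho_A+C_\rho\epsilon^{\rm id}<1$, where $\epsilon^{\rm id}$ is their identification bound and $\rho_A$ exceeds the spectral radius of $A$. With the constants of their proof this never holds, as the supplementary material shows. Our conditions hold for $N\ge2J$ once $\tau$ and $r$ are large enough, and the expectation is not restricted to a good event.
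4. **More models.** The matrix $A$ may be singular, the pairs $(A,Q_i^{1/2})$ uncontrollable, and the $g_i$ nonlinear.

The conditions for (18) are met with $r$ and $(1-\sigma)\tau$ of order $\log(mN)$. This uses $2r\tau$ exchanges per time step, whereas TR use two. When $\ell=0$, term (i) is also attained with their two exchanges, at the price of optimization transients like theirs (see the supplementary material).

### 4.3 Lower bound

Take $n=p=1$, $f_i(x,\theta_i)=x^2/2+x\theta_i$, and $R_i=1$. Let $\mathcal P(\zeta_0)$ be the set of models with $A\in[\rho/2,\rho]$, $Q_i\in[1,2]$, and $\zeta\le\zeta_0$. These models satisfy (A1)–(A3) with fixed constants, and have $\pi_0=0$ and $\nu\ge\rho/2$.

**Theorem 6 (Lower bound).** *There is $c>0$, depending only on $\rho$, such that for all $m,N,h\ge1$, all $\zeta_0\ge0$, every query strategy, and every decision $\hat x$ computed from the data of all agents,*

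$$\sup_{\mathcal P(\zeta_0)}\mathbb E|\hat x-x^\circ(t)|^2\ge c\,\frac{\rho^{2h}}m\Big(\min\Big\{1,\frac{h^2}{mN}\Big\}+\min\Big\{\zeta_0^2,\frac1N\Big\}\Big). \tag{21}$$

*If $\hat x$ minimizes $F(\cdot,\hat\theta)$ and each $\hat\theta_i$ uses only the data of agent $i$, then the supremum is at least $c\,\rho^{2h}m^{-1}\min\{1,h^2/N\}$.*

The first and third entries of (16) show that (18) matches (21) for every horizon. Taking $h=1$ shows that (19) is optimal as well.

The bound for local forecasts is also attained: apply Lemma 3 to each agent alone, and note that the resulting errors are independent and symmetric. Hence, for $h\le\sqrt N$, cooperative identification reduces the optimal excess error on $\mathcal P(\zeta_0)$ by a factor of order

$$\min\Big\{m,\ \frac{h^2}{\min\{1,N\zeta_0^2\}}\Big\}.$$

Identical agents gain the full factor $m$. When $\zeta_0\ge N^{-1/2}$, the gain is $\min\{m,h^2\}$, because each agent must still learn its own filter gain.

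## 5 Case studies

We apply the bounds to the two examples of TR. This section is analytical and reports no simulations.

### 5.1 Charging-cart placement

With the nominal UAV positions held fixed, the costs are quadratic and $\ell=0$. The $2\times2$ matrix $A$ has norm below $0.991$, so $C_\rho=d=1$, and Theorem 5 applies for every $N\ge6$. With $\tau$ and $r$ as in (18), each station attains the smallest possible mean squared tracking error up to $O(\epsilon_h^2/m)$. In contrast, the identification bound of TR stays above $\|A-I\|>0.149$ for all $N$ and $m$.

### 5.2 Decentralized recommendation

Here $f_i(x,\theta_i)=\frac{\lambda_i}2\|x\|^2+\sum_{j=1}^3(\bar u_{i,j}+\theta_{i,j})\log(1+e^{-x_j})$. The features are nonlinear, so the curvature assumption of TR fails for Gaussian parameters. Suppose that $0<u_-\le\bar u_{i,j}\le u_+$. Then (A1) holds with $\mu=\frac1m\sum_i\lambda_i$, $L=\max_i\lambda_i+u_+/2$, $\Gamma=1$, and $\ell=1/4$.

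The Hessian of $F$ is diagonal, and $\theta\in\Theta$ whenever $|\frac1m\sum_i\theta_{i,j}|\le u_-$ for $j=1,2,3$. Each of these averages is centered Gaussian with variance at most $c_M/m$. Thus $\pi_0\le6\exp(-mu_-^2/(2c_M))$, and term (iii) of (17) is exponentially small in $m$.

## 6 Conclusion

We determined the optimal excess error for networked tracking from finitely many noisy gradients, and attained it with a distributed scheme that adapts to unknown heterogeneity. The rates are sharp in $m$, $N$, and $\zeta$, and also in $h$ when the margin is bounded away from zero. We have not optimized the constants, which can be exponential in $p$ and large for $\rho$ near one. The sharp horizon dependence without a margin remains open, as does the removal of term (iii) for nonlinear features.

## References

- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
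- S. Chen, Q. Zheng, Q. Long, and W. J. Su. Minimax estimation for personalized federated learning: an alternative between FedAvg and local training? arXiv:2103.01901, 2021.
- J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 1973.
- G. Dalle and Y. De Castro. Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327, 2021.
- Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 2023. arXiv:2202.05250.
- J.-M. Dufour. Unbiasedness of predictions from estimated vector autoregressions. *Econometric Theory*, 1, 1985.
- A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27, 2017.
- M. Rao, T. Javidi, Y. C. Eldar, and A. Goldsmith. Estimation in autoregressive processes with partial observations. *ICASSP*, 2017.
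- A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni. Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465, 2026.
- S. Tripathi, A. A. Al Makdah, and F. Pasqualetti. Online optimization with unknown time-varying parameters. arXiv:2503.14898, 2025.
- S. Tripathi, F. Pasqualetti, and M. Raissi. Online optimization with unknown time-varying parameters using noisy gradient measurements. arXiv:2605.22251, 2026.
- S. Tripathi and M. Raissi. Cooperative learning of shared latent dynamics for distributed online optimization. arXiv:2611.15953, 2026.
- A. Tsiamis, N. Matni, and G. J. Pappas. Sample complexity of Kalman filtering for unknown systems. *L4DC*, 2020. arXiv:1912.12309.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Wang, L. F. Toso, and J. Anderson. FedSysID: a federated approach to sample-efficient system identification. *L4DC*, 2023. arXiv:2211.14393.
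- J. Xu, S. Zhu, Y. C. Soh, and L. Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. *IEEE CDC*, 2015.
- Y. Zhang et al. Error-in-variables methods for efficient system identification with finite-sample guarantees. arXiv:2504.09057, 2025.

## Appendix A. Supplementary material

We use four standard facts.

- **(F1)** Independent centered random vectors $Z_l$ of fixed dimension satisfy $\|\sum_lZ_l\|_{L^q}\lesssim(\sum_l\|Z_l\|_{L^q}^2)^{1/2}$. This follows from the Marcinkiewicz–Zygmund and Minkowski inequalities.
- **(F2)** Suppose a function of $N$ independent variables changes by at most $\Delta$ when one variable changes. Then its variance is at most $N\Delta^2/4$, and its centered $L^q$ norm is $\lesssim\sqrt N\Delta$ (Boucheron et al., 2013, Corollary 3.2 and Theorem 6.2).
- **(F3)** Suppose a continuous process on a ball of radius $\mathsf R$ in $\mathbb R^n$ has increments of sub-Gaussian norm at most $K\|x-x'\|$. Then the supremum of its increments has $L^q$ norm $\lesssim K\mathsf R$. This is Dudley's inequality (Vershynin, 2018, Theorem 8.1.6).
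- **(F4)** A block matrix whose block $(s,s')$ has norm at most $c_{|s-s'|}$ has norm at most $c_0+2\sum_{j\ge1}c_j$.

### Proof of Lemma 1

Independence across agents is immediate, so we drop the index $i$.

*(i) Mean:* Given the trajectory $\theta(\cdot)$, the vectors $z(t)$ are independent, with means $G^{-1}\frac1k\sum_aC_a^\top C_a\theta(t)=\theta(t)$. Hence $\mathbb E[z(t+j)z(t)^\top]=A^j\Sigma$ for $j\ge1$. Also, $\mathbb E[k\,\mathbb I\{a(t)=a\}y(t)y(t)^\top]=S_a+R$. Thus $\mathbb E\xi=0$.

*(ii) Fluctuation given the probes:* Up to an additive constant, each entry of $\hat\phi$ has the form

$$T=\frac1{N'}\sum_{t<N'}y(t+j)^\top D_t\,y(t),\qquad 0\le j\le J.$$

Here $D_t$ depends only on $a(t)$ and $a(t+j)$, has rank at most one, and has norm at most $c_D$. By (F4), $\|V\|\le c_V$.

Given the probes, $T$ is a Gaussian quadratic form whose matrix has Frobenius norm at most $c_D/\sqrt{N'}$. Diagonalizing and using $N'\ge N/2$ gives

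$$T-\mathbb E[T\mid a(\cdot)]=\sum_s\lambda_s(\mathsf g_s^2-1),\qquad \sum_s\lambda_s^2\le 2c_V^2c_D^2/N,$$

with independent standard normals $\mathsf g_s$. This part has variance at most $4c_V^2c_D^2/N$. By (F1), its $L^q$ norm is $\lesssim N^{-1/2}$.

*(iii) Fluctuation due to the probes:* Changing one probe affects at most two summands of $\mathbb E[T\mid a(\cdot)]$, each bounded by $c_Vc_D/N'$. So (F2) applies with $\Delta=8c_Vc_D/N$. It gives variance at most $16c_V^2c_D^2/N$ and centered $L^q$ norm $\lesssim N^{-1/2}$. Adding (ii) and summing over the $kn^2+Jp^2$ entries proves the lemma. ∎

### Proof of Theorem 2

Since $|\omega_{il}-1/m|\le\sigma^\tau$, we have

$$\frac1{2m}\le\omega_{il}\le\frac3{2m}. \tag{S1}$$

Put $\zeta_i:=\|Q_i-\bar Q\|$ and $\bar\beta:=\frac1m\sum_i\beta_i$. The series $\Sigma_i=\sum_jA^jQ_i(A^j)^\top$ gives $\|\Sigma_i-\bar\Sigma\|\lesssim\zeta_i$ and $\|\beta_i-\bar\beta\|\lesssim\zeta_i$. Also, $\|X_i\|\lesssim1$.

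*(i) The pooled estimate:* Let $\bar H:=\frac1m\sum_lX_l^\top X_l$. By (S1), $H_i$ and $\bar H$ have the same range, which contains the range of each $X_l^\top$. Hence $X_iH_i^\dagger H_i=X_i$ and $H_i^\dagger\preceq2\bar H^\dagger$. Define $P_{il}:=X_iH_i^\dagger X_l^\top$ and $\Lambda_i^2:=\operatorname{tr}(X_iH_i^\dagger X_i^\top)$. Then

$$\sum_l\omega_{il}\|P_{il}\|_F^2=\Lambda_i^2,\qquad \frac1m\sum_i\Lambda_i^2\le2\operatorname{tr}(\bar H^\dagger\bar H)\le2(J+1)p^2 .$$

Write $X_i\hat\beta_i-\phi_i=\psi_i+\chi_i$, where

$$\psi_i:=\sum_l\omega_{il}P_{il}X_l(\beta_l-\bar\beta)-X_i(\beta_i-\bar\beta),\qquad \chi_i:=\sum_l\omega_{il}P_{il}\xi_l .$$

The vector $\psi_i$ is deterministic, and Cauchy–Schwarz gives $\|\psi_i\|\lesssim\Lambda_i\zeta+\zeta_i$. Lemma 1, (F1), and (S1) give $\|\chi_i\|_{L^q}\lesssim\Lambda_i/\sqrt{mN}$. Therefore

$$|\psi|_m\lesssim\zeta,\qquad |\chi|_{m,q}\lesssim(mN)^{-1/2}. \tag{S2}$$

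*(ii) The test:* Let $\Omega:=|\chi|_m+(|\xi|_m-b_N)_+$. Since $\mathbb E\|\xi_l\|^2\le b_N^2$,

$$(|\xi|_m-b_N)_+\le\frac1{b_N}\Big|\frac1m\sum_l\big(\|\xi_l\|^2-\mathbb E\|\xi_l\|^2\big)\Big| .$$

Lemma 1, (F1), and (S2) then give $\|\Omega\|_{L^q}\lesssim(mN)^{-1/2}$ for every $q$.

The residuals in (8) are $\xi_l-\psi_l-\chi_l$. Their root mean square $\varrho$ satisfies $|\varrho-|\psi|_m|\le b_N+\Omega$. By (S1), every agent's test statistic lies in $[\varrho^2/2,\,3\varrho^2/2]$.

Let $\mathcal A_i$ be the event that agent $i$ pools. On $\mathcal A_i$ we have $\varrho\le4b_N$, so $|\psi|_m\le5b_N+\Omega$. On its complement we have $\varrho>2b_N$, so $b_N<|\psi|_m+\Omega$. Multiplying by the indicators and taking norms gives, uniformly in $i$,

$$|\psi|_m\,\mathbb P(\mathcal A_i)^{1/q}\le\min\{|\psi|_m,\ 5b_N+\|\Omega\|_{L^q}\}\lesssim\epsilon,$$

$$b_N\,\mathbb P(\mathcal A_i^c)^{1/(2q)}\le\min\{b_N,\ |\psi|_m+\|\Omega\|_{L^{2q}}\}\lesssim\epsilon.$$

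By Hölder's inequality, $e_i:=\|\tilde\phi_i-\phi_i\|$ satisfies

$$\|e_i\|_{L^q}\le\|\chi_i\|_{L^q}+\|\psi_i\|\,\mathbb P(\mathcal A_i)^{1/q}+\|\xi_i\|_{L^{2q}}\,\mathbb P(\mathcal A_i^c)^{1/(2q)} .$$

Taking the root mean square over $i$, and using $\|\xi_i\|_{L^{2q}}\lesssim b_N$, yields $|e|_{m,q}\lesssim\epsilon$.

*(iii) The dynamics:* Put $B:=A^d$ and $\Sigma_i^\omega:=\sum_l\omega_{il}\Sigma_l$. Let $\mathsf n_i:=\|\xi_i\|+\sqrt m\,\|\sum_l\omega_{il}\xi_l\|$, so that $\|\mathsf n_i\|_{L^q}\lesssim N^{-1/2}$ by (F1).

At any feasible $B'$, the vector of residuals in (9) is within $c\,\mathsf n_i$ of

$$\big((B-B')A^j\Sigma_i,\ \sqrt m\,(B-B')A^j\Sigma_i^\omega\big)_{1\le j\le p}.$$

The matrix $B$ is feasible and makes this vector zero. Optimality of $\hat B_i$ therefore gives, for $1\le j\le p$,

$$\|(\hat B_i-B)A^j\Sigma_i\|\lesssim\mathsf n_i,\qquad \|(\hat B_i-B)A^j\Sigma_i^\omega\|\lesssim\mathsf n_i/\sqrt m . \tag{S3}$$

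By (S1), $\Sigma_i^\omega\succeq\bar\Sigma/2$, so $\sigma_{\min}(A\Sigma_i^\omega)\ge\nu/2$. Hence $\Delta_i\lesssim\mathsf n_i/(\nu\sqrt m)$. The same argument with $1$ in place of $d$ bounds $\hat A_i-A$. This proves the first claim.

Let $E_i:=\max_{1\le j\le p}\|(\hat B_i-B)M_{j,i}\|$. Since $\|\Sigma_i-\Sigma_i^\omega\|\lesssim\zeta_i+\zeta$, (S3) gives

$$E_i\lesssim\min\{\mathsf n_i,\ \mathsf n_i/\sqrt m+\zeta_i+\zeta\}.$$

Thus $|E|_{m,q}\lesssim\epsilon$. We set $\delta_i:=e_i+E_i$. Then $|\delta|_{m,q}\lesssim\epsilon$, and the first inequality in (15) holds.

*(iv) All lags, without a margin:* Let $\mathsf p$ be the characteristic polynomial of $A$. Its roots have modulus at most $\rho$, so the absolute values of its coefficients sum to at most $2^p$. Divide $\mathsf p(z)-\mathsf p(y)$ by $z-y$, set $y=A$, and use the Cayley–Hamilton theorem. This gives

$$(zI-A)^{-1}=\mathsf p(z)^{-1}\sum_{j=1}^p\mathsf p_j(z)A^{j-1},$$

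where the polynomials $\mathsf p_j$ are bounded by $2^p$ on the unit disk. On $|z|=\rho_1$ we have $|\mathsf p(z)|\ge(\rho_1-\rho)^p$. Cauchy's formula on this circle yields $A^{s-1}=\sum_{j=1}^pc_{s,j}A^{j-1}$ with $|c_{s,j}|\lesssim\rho_1^s$. Multiplying by $A\Sigma_i$ shows that

$$\|(\hat B_i-B)M_{s,i}\|\lesssim\rho_1^sE_i\qquad\text{for all }s\ge1.$$

For $s=j+ld$ with $1\le j\le d$, telescoping gives

$$\hat B_i^{\,l}\tilde M_{j,i}-M_{s,i}=\hat B_i^{\,l}(\tilde M_{j,i}-M_{j,i})+\sum_{u=0}^{l-1}\hat B_i^{\,l-1-u}(\hat B_i-B)M_{j+ud,i}.$$

As $\|\hat B_i\|\le\rho_1^d$, the norm is $\lesssim\rho_1^s(e_i+sE_i)\lesssim\bar\rho^{\,s}\delta_i$. The clipping in (10) at most doubles the error, because $\|[M]_c-M\|=(\|M\|-c)_+\le\|M-M'\|$ whenever $\|M'\|\le c$. This proves the first entry of the minimum in (15).

*(v) All lags, in terms of $\Delta_i$:* Put $\varsigma:=C_\rho\rho^{-d}\Delta_i$ and expand $(B+(\hat B_i-B))^l$. A product with $u$ factors $\hat B_i-B$ has norm at most $C_\rho\rho^{dl}\varsigma^u$. Hence

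$$\|\hat B_i^{\,l}-B^l\|\le C_\rho\rho^{dl}\big((1+\varsigma)^l-1\big).$$

If $l\varsigma\le1$, this is at most $2C_\rho\rho^{dl}l\varsigma$, and $\|\hat B_i^{\,l}\|\le3C_\rho\rho^{dl}$. The error at lag $s$ is then $\lesssim\rho^s(e_i+s\Delta_i)$. If $l\varsigma>1$, clipping bounds the error by $2c_M\rho^s\lesssim\rho^ss\Delta_i$. This completes (15). ∎

### Proof of Lemma 3

*(i) Weighted bounds:* Choose $\eta>0$ so small that

$$\bar\rho e^\eta<1,\qquad 2\Gamma^2c_M\sum_{j\ge1}\rho^j(e^{\eta j}-1)\le R_{\min}/2 .$$

Let $D:=\operatorname{blkdiag}(e^{\eta s}I_n)_{0\le s<N}$ and $\mathsf y_i:=\|D^{-1}Y_i\|$. Since $\mathsf y_i\le\sum_se^{-\eta s}\|y_i(N-1-s)\|$, we have $\|\mathsf y_i\|_{L^q}\lesssim1$.

Let $V'$ be either $V_i$ or $\hat V_i$. Then $V'\succeq R_{\min}I$, and its off-diagonal block $(s,s')$ has norm at most $\Gamma^2c_M\rho^{|s-s'|}$. Conjugation by $D$ leaves the diagonal blocks unchanged, so (F4) gives $\|D^{-1}V'D-V'\|\le R_{\min}/2$. Therefore

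$$\|D^{-1}(V')^{-1}D\|\le2/R_{\min}. \tag{S4}$$

Summing block norms gives $\|U_i(h)D\|+\|\check U_i(h)D\|\lesssim\rho^h$. Together with (S4), this yields

$$\|\theta_i^\circ(t)\|+\|\hat\theta_i(t)\|\lesssim\rho^h\mathsf y_i . \tag{S5}$$

*(ii) Perturbation:* By (15) and (F4), both $\|\check V_i-V_i\|$ and $\|D^{-1}(\check V_i-V_i)D\|$ are $\lesssim\delta_i$. By Weyl's inequality, the shift in (11) is at most $\|\check V_i-V_i\|$. Hence $\|D^{-1}(\hat V_i-V_i)D\|\lesssim\delta_i$. Summing (15) over the lags $h+s$ with weights $e^{\eta s}$ gives

$$\|(\check U_i(h)-U_i(h))D\|\lesssim\min\{\bar\rho^{\,h}\delta_i,\ \rho^h(\delta_i+h\Delta_i)\}.$$

*(iii) Conclusion:* We have

$$\hat\theta_i(t)-\theta_i^\circ(t)=(\check U_i(h)-U_i(h))\hat V_i^{-1}Y_i+U_i(h)\hat V_i^{-1}(V_i-\hat V_i)V_i^{-1}Y_i .$$

Insert $DD^{-1}$ between consecutive factors and apply (S4) and (ii). Combined with (S5), this gives

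$$\|\hat\theta_i(t)-\theta_i^\circ(t)\|\lesssim\mathsf y_i\min\{\rho^h,\ \bar\rho^{\,h}\delta_i,\ \rho^h(\delta_i+h\Delta_i)\}.$$

Hölder's inequality and Theorem 2, with $2q$ in place of $q$, finish the proof. ∎

### Proof of Lemma 4

Let $x^{\rm s}$ minimize $F(\cdot,0)$, so that $\|x^{\rm s}\|\le L_0/\mu$. Put $\Xi:=1+|\mathsf y|_m$. Then $\|\Xi\|_{L^q}\lesssim1$, and (S5) gives $|\hat\theta(t)|_m+|\theta^\circ(t)|_m\lesssim\rho^h\Xi$ for all $t\ge N$.

For $\vartheta\in\Theta$, the map $x\mapsto x-\nabla_xF(x,\vartheta)/L$ is a contraction with factor $1-1/\kappa$. Writing bars for averages over agents, (12) gives $\bar s^u=\bar\gamma^u$ and $\bar x^{u+1}=\bar x^u-\bar\gamma^u/L$.

*(i) Bounded iterates and disagreement:* Define

$$\mathsf a_u:=|x^u-\bar x^u|_m,\qquad \mathsf b_u:=\|\bar x^u-x^{\rm s}\|,\qquad \mathsf c_u:=|s^u-\bar s^u|_m/L .$$

Let $\mathsf d_u:=c\rho^{\lfloor u/r\rfloor+1}\Xi$, with $c$ so large that $|(\gamma_i^u-\nabla f_i^0(x_i^u))_i|_m\le L\mathsf d_u$. Then $\|\bar\gamma^u-\nabla_xF(\bar x^u,0)\|\le L(\mathsf a_u+\mathsf d_u)$. From (12), and since $\mathsf d_{u+1}\le\mathsf d_u$,

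$$\begin{aligned}\mathsf a_{u+1}&\le\sigma^\tau(\mathsf a_u+\mathsf c_u),\\ \mathsf b_{u+1}&\le(1-1/\kappa)\mathsf b_u+\mathsf a_u+\mathsf d_u,\\ \mathsf c_{u+1}&\le\sigma^\tau\big(\mathsf c_u+|x^{u+1}-x^u|_m+2\mathsf d_u\big),\\ |x^{u+1}-x^u|_m&\le\mathsf a_{u+1}+2\mathsf a_u+\mathsf b_u+\mathsf d_u .\end{aligned}$$

With $\mathsf V_u:=\mathsf b_u+4(\mathsf a_u+\mathsf c_u)$, these imply $\mathsf a_{u+1}+\mathsf c_{u+1}\le\sigma^\tau(\mathsf V_u+3\mathsf d_u)$. Since $\max\{1-1/\kappa,1/4\}\le1-3/(4\kappa)$ and $4\sigma^\tau\le1/(4\kappa)$, we obtain

$$\mathsf V_{u+1}\le\lambda\mathsf V_u+2\mathsf d_u .$$

Hence $\mathsf V_{hr}\le(\rho/2)\mathsf V_{(h-1)r}+4\kappa c\rho^h\Xi$. As $\mathsf V_0\lesssim\Xi$ and $\mathsf a_0=0$, induction on $h$ gives

$$\mathsf V_u\lesssim\rho^h\Xi,\qquad \mathsf a_u\lesssim\sigma^\tau\rho^h\Xi\qquad\text{for }(h-1)r\le u\le hr. \tag{S6}$$

*(ii) A pathwise bound:* Fix $t$ and omit it from $\theta$, $\theta^\circ$, and $\hat\theta$. By strong convexity of $F(\cdot,0)$, every stationary point $x$ of any $F(\cdot,\vartheta)$ satisfies

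$$\mu\|x-x^{\rm s}\|\le\Big\|\frac1m\sum_iC_i(x)\vartheta_i\Big\|\le\Gamma|\vartheta|_m . \tag{S7}$$

So, for $c$ large, the ball of radius $\mathsf R:=c(\Xi+|\theta|_m)$ about $x^{\rm s}$ contains $x^*(t)$, $x^\circ(t)$, and every $\bar x^u$. Define the seminorm

$$Z(v):=\sup_{\|x-x^{\rm s}\|\le\mathsf R}\Big\|\frac1m\sum_iC_i(x)v_i\Big\| .$$

Let $\vartheta:=\theta^\circ$ if $\theta^\circ\in\Theta$, and $\vartheta:=0$ otherwise. Let $x_\vartheta$ minimize $F(\cdot,\vartheta)$. For $(h-1)r\le u<hr$, Cauchy–Schwarz and (S6) give

$$\|\bar\gamma^u-\nabla_xF(\bar x^u,\vartheta)\|\le Z(\hat\theta-\vartheta)+(L+\ell|\hat\theta|_m)\mathsf a_u\le Z(\hat\theta-\vartheta)+c\,\sigma^\tau\rho^h\Xi^2 .$$

Thus the averages perform $r$ inexact gradient steps on $F(\cdot,\vartheta)$. By (S6) and (S7), they start within $c\rho^h\Xi$ of $x_\vartheta$. By contraction,

$$\|\bar x^{hr}-x_\vartheta\|\le Z(\hat\theta-\vartheta)/\mu+c\rho^h\Xi^2(\lambda^r+\sigma^\tau).$$

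If $\theta^\circ\in\Theta$, then $x_\vartheta=x^\circ(t)$. Otherwise (S7) gives $\|x_\vartheta-x^\circ(t)\|\le Z(\theta^\circ)/\mu$, and $Z(\hat\theta)\le Z(\hat\theta-\theta^\circ)+Z(\theta^\circ)$. Also, $\|x_i^{hr}-\bar x^{hr}\|\le\sqrt m\,\mathsf a_{hr}$. Altogether,

$$\|x_i(t)-x^\circ(t)\|\lesssim Z(\hat\theta-\theta^\circ)+Z(\theta^\circ)\,\mathbb I\{\theta^\circ\notin\Theta\}+\rho^h\Xi^2(\lambda^r+\sqrt m\sigma^\tau). \tag{S8}$$

*(iii) Cancellation across agents:* Reverse the sign of the initial state and of all noises of one agent $j$, keeping its probes. This preserves the joint law of all variables. The moments (6) are quadratic in each agent's data, so all matrices in (7)–(11) are unchanged, and so is $\mathsf R$. The vectors $\theta_j$, $\theta_j^\circ$, and $\hat\theta_j$ change sign, while those of the other agents do not.

Hence, for $v\in\{\hat\theta-\theta^\circ,\theta^\circ,\theta\}$, the pair $(v,\mathsf R)$ has the same law as $((\varepsilon_iv_i)_i,\mathsf R)$. Here the $\varepsilon_i$ are independent uniform signs, independent of everything else.

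Condition on $(v,\mathsf R)$ and consider any coordinate of $x\mapsto\frac1m\sum_i\varepsilon_iC_i(x)v_i$. By Hoeffding's inequality, its value at $x^{\rm s}$ has sub-Gaussian norm $\lesssim\Gamma|v|_m/\sqrt m$. Its increments have sub-Gaussian norm $\lesssim\ell|v|_m\|x-x'\|/\sqrt m$. Applying (F3) and then Hölder's inequality gives

$$\|Z(v)\|_{L^q}\lesssim m^{-1/2}\big\|(\Gamma+\ell\mathsf R)|v|_m\big\|_{L^q}\lesssim m^{-1/2}|v|_{m,2q}. \tag{S9}$$

*(iv) Conclusion:* Given the data, $\theta-\theta^\circ$ is centered Gaussian, so $2\theta^\circ-\theta$ has the same law as $\theta$. Their midpoint is $\theta^\circ$ and $\Theta$ is convex, so $\mathbb P(\theta^\circ\notin\Theta)\le2\pi_0$.

By Cauchy–Schwarz, (S5), and (S9) with $q=4$, the middle term of (S8) has $L^2$ norm $\lesssim m^{-1/2}\rho^h\pi_0^{1/4}$. Applying (S9) with $q=2$ to the first term, and $\|\Xi^2\|_{L^2}\lesssim1$ to the last, proves the lemma. ∎

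### Proof of Theorem 5

*(i) Distance to the benchmark:* Lemmas 3 and 4 give (17). Every entry of (16) is at least $\rho^h/\sqrt{mN}$. So, under the conditions of (18), term (ii) is at most $\epsilon_h/\sqrt m$ and term (iii) vanishes. With (13), this gives (18). Summing $\epsilon_h^2\le\bar\rho^{\,2h}\epsilon^2$ over $h$ gives (19).

*(ii) Benchmark error:* By (S7), $\|x^\circ(t)-x^*(t)\|\le(Z(\theta^\circ)+Z(\theta))/\mu$. By (S9), the $L^2$ norm of the right side is $\lesssim m^{-1/2}$.

*(iii) Affine features:* If $\ell=0$, every $F(\cdot,\theta)$ is $\mu$-strongly convex and $L$-smooth, and

$$\mu\|x^\circ-x^*\|\le\|\nabla_xF(x^\circ,\theta)\|=\Big\|\frac1m\sum_jC_j(\theta_j-\theta_j^\circ)\Big\| .$$

The summands are independent and centered, which gives the first bound in (20). Since $x^\circ$ minimizes the conditional expected cost,

$$\tfrac\mu2\mathbb E\|x^\circ-x^*\|^2\le\mathbb E[F(x^\circ,\theta)-F(x^*,\theta)]\le\mathbb E[F(\hat x,\theta)-F(x^*,\theta)]\le\tfrac L2\mathbb E\|\hat x-x^*\|^2 .$$

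This gives the second. ∎

### Proof of Theorem 6

Here $y_i(t)=\theta_i(t)+v_i(t)$ whatever the query, and $x^\circ(t)=-\frac1m\sum_i\theta_i^\circ(t)$. By Jensen's inequality we may assume that the decision is not randomized. We adapt the methods of Le Cam and Assouad (Tsybakov, 2009) to a target that itself depends on the data. All constants depend only on $\rho$.

*(i) Two models:* Let $\mathbb P_0,\mathbb P_1$ be centered Gaussian laws of a vector $Y$, with covariances at least $I$ and total variation distance at most $1/4$. Let $T_j=b_j^\top Y$ for fixed vectors $b_0,b_1$. Put $s^2:=\mathbb E_0(T_0-T_1)^2\ge\|b_0-b_1\|^2$. Every statistic $\hat T$ satisfies

$$\begin{aligned}\frac12\sum_{j=0}^1\mathbb E_j(\hat T-T_j)^2&\ge\frac14\int(T_0-T_1)^2\min\{d\mathbb P_0,d\mathbb P_1\}\\&\ge\frac{s^2}4\Big(\mathbb P_0(|T_0-T_1|\ge s)-\frac14\Big)\ge\frac{\|b_0-b_1\|^2}{70}.\end{aligned} \tag{S10}$$

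The last step holds because a standard normal variable exceeds one in absolute value with probability above $0.31$.

*(ii) Divergence and Kalman gain:* Consider one agent with parameters $(A,Q)$ or $(A',Q')$ in $[\rho/2,\rho]\times[1,2]$, and stationary variances $\Sigma,\Sigma'$. By data processing and the chain rule for the latent trajectory, the Kullback–Leibler divergence between the data laws is at most

$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\|\mathcal N(0,\Sigma')\big)+(N-1)\Big[\mathrm{KL}\big(\mathcal N(0,Q)\|\mathcal N(0,Q')\big)+\frac{(A-A')^2\Sigma}{2Q'}\Big].$$

This is $\lesssim N\big((A-A')^2+(Q-Q')^2\big)$. Divergences add over agents. By Pinsker's inequality, a total divergence of at most $1/8$ suffices for (i).

The coefficient of $y_i(N-1)$ in $\theta_i^\circ(t)$ is $A^hK$, where

$$K=\frac{P_{N-1}}{1+P_{N-1}},\qquad P_0=\frac Q{1-A^2},\qquad P_{s+1}=\frac{A^2P_s}{1+P_s}+Q .$$

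By induction, $1\le P_s\le2/(1-\rho^2)$, each $P_s$ is nondecreasing in $A$, and raising $Q$ by $\eta$ raises $P_s$ by at least $\eta$. Thus $K\ge1/2$, $K$ is nondecreasing in $A$, and raising $Q$ by $\eta$ raises $K$ by at least $c\eta$.

*(iii) Unknown dynamics:* Let all $Q_i=1$, and compare $A=\rho$ with $A=\rho(1-\eta)$, where $\eta:=c_0\min\{1/h,(mN)^{-1/2}\}$. For small enough $c_0\le1/2$, step (ii) shows that (i) applies to the data of all agents.

In the two versions of $x^\circ(t)$, the coefficients of each of the $m$ last samples differ by at least

$$\frac{\rho^h}{2m}\big(1-(1-\eta)^h\big)\ge\frac{\rho^hh\eta}{4m}.$$

By (S10), the average excess error over the two models is at least $c\rho^{2h}m^{-1}\min\{1,h^2/(mN)\}$.

*(iv) Unknown covariances:* Fix $A=\rho$. Draw the $Q_i$ independently and uniformly from $\{1,1+\eta\}$, where now $\eta:=c_0\min\{\zeta_0,N^{-1/2}\}$. Every outcome lies in $\mathcal P(\zeta_0)$. The pairs $(Q_i,Y_i)$ are independent, and $\theta_i^\circ(t)$ is a function of $(Q_i,Y_i)$. Under this prior,

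$$\mathbb E|\hat x-x^\circ(t)|^2\ge\mathbb E\operatorname{Var}\big(x^\circ(t)\mid Y_1,\dots,Y_m\big)=\frac1{m^2}\sum_i\mathbb E\operatorname{Var}\big(\theta_i^\circ(t)\mid Y_i\big).$$

Each summand is the average risk of the posterior mean in a two-model problem for one agent. For small $c_0$, step (ii) and (S10) bound it below by $c\rho^{2h}\eta^2$. Hence the supremum is at least $c\rho^{2h}m^{-1}\min\{\zeta_0^2,1/N\}$. Averaging this bound with that of (iii) proves (21).

*(v) Local forecasts:* Now $\hat x=-\frac1m\sum_i\hat\theta_i(Y_i)$, and we may assume finite risk. Let $\hat\theta_i^{\rm odd}(Y):=\frac12(\hat\theta_i(Y)-\hat\theta_i(-Y))$. Under every model, $Y_i$ is symmetric, $\theta_i^\circ$ is odd in $Y_i$, and odd and even functions of $Y_i$ are uncorrelated. By independence,

$$\mathbb E|\hat x-x^\circ(t)|^2\ge\frac1{m^2}\sum_i\operatorname{Var}(\hat\theta_i-\theta_i^\circ)\ge\frac1{m^2}\sum_i\mathbb E(\hat\theta_i^{\rm odd}-\theta_i^\circ)^2 .$$

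Average over the two models of (iii), with $\eta$ chosen as for $m=1$. By (iii), each summand then has average at least $c\rho^{2h}\min\{1,h^2/N\}$. ∎

### Extensions of Theorem 5

*(i) Two exchanges per time step:* Let $\ell=0$, and let $\hat x^*(t)$ minimize $F(\cdot,\hat\theta(t))$. Strong convexity gives $\|\hat x^*(t)-x^\circ(t)\|\le Z(\hat\theta-\theta^\circ)/\mu$. By (S9) and Lemma 3, this has $L^2$ norm $\lesssim\epsilon_h/\sqrt m$.

The gradient-tracking lemma of TR is a deterministic statement about the forecast sequence. For their recursion and step size, it gives constants $c_{\rm gt}$ and $\rho_{\rm gt}<1$ with

$$\|x_i(t)-\hat x^*(t)\|\le c_{\rm gt}\Big(\rho_{\rm gt}^{t-N}\|e_N\|+\sum_{s=N}^{t-1}\rho_{\rm gt}^{t-1-s}\|\hat\theta(s+1)-\hat\theta(s)\|\Big),$$

where $e_N$ is their vector of optimization errors at time $N$. So their recursion, driven by (11), satisfies the first bound in (18) with the expectation of this right side added. By (S5), the added term decays geometrically in $h$.

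*(ii) Non-stationary start:* Let $\theta_i(0)$ be centered Gaussian, and let $P_i(t)$ be the covariance of $\theta_i(t)$, with $P_i(0)\succeq\Sigma_i$ as in TR. Enlarge $c_M$ so that $C_\rho\|P_i(t)\|\le c_M$ for all $i$ and $t$, and let constants depend on $c_M$. Then (17) and (18) hold with $\epsilon+1/N$ in place of $\epsilon$, and with $\pi_0$ evaluated at time $t$.

To see this, note that $\operatorname{Cov}(\theta_i(t),\theta_i(t'))$ differs from its stationary value by $A^t(P_i(0)-\Sigma_i)(A^{t'})^\top$, which has norm $\lesssim\rho^{t+t'}$. The proofs of Lemma 1 and Theorem 2 apply with $\Sigma_i$ replaced by $\Sigma_i':=\frac1{N'}\sum_{t<N'}P_i(t)$. This matrix satisfies $\Sigma_i'\succeq\Sigma_i$ and $\|\Sigma_i'-\Sigma_i\|\lesssim1/N$, so it suffices to add $c/N$ to $\zeta_i$ and $\delta_i$. The proof of Lemma 3 then compares $\hat\theta_i(t)$ with $U_i(h)V_i^{-1}Y_i$.

The true covariances $U_i',V_i'$ satisfy $\|U_i'-U_i(h)\|\lesssim\rho^{N+h}$ and $\|D^{-1}(V_i'-V_i)\|\lesssim e^{-\eta N}$, with $\eta$ and $D$ as in that proof. By (S4) and the resolvent identity,

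$$\|\theta_i^\circ(t)-U_i(h)V_i^{-1}Y_i\|_{L^q}\lesssim\rho^he^{-\eta N}\|Y_i\|_{L^q}\lesssim\rho^h/N .$$

The bound (S5) and the sign symmetry still hold, so Lemma 4 applies.

*(iii) Unknown bounds in (A2):* Every Schur stable model satisfies (A2) with $C_\rho=Q_{\max}=s$ and $\rho=1-1/s$ for all large $s$. For each $s$, the constants of Theorem 5 are finite and independent of $N$. Letting $s$ grow slowly enough with $N$ therefore gives the same rates at each fixed horizon for all large $N$, up to a factor that diverges as slowly as desired.

### The stability condition of TR

We use their notation, with $B_{\theta,i}=(\operatorname{tr}\Sigma_i)^{1/2}\le B'_{\theta,i}$ and window length $k\ge1$. Their identification bound satisfies $\epsilon^{\rm id}\ge C_Bk\|A-I\|$, and the constant defined in their proof satisfies

$$C_B\ge\frac2{\sqrt3\,\nu_k}\max_i(\Gamma_i\chi_iB'_{\theta,i})\,\max_iB_{\theta,i}.$$

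Their excitation condition forces $\alpha_0\le k_0\Gamma_i^2$, so $\Gamma_i^2\chi_i^2\ge2$. Also,

$$\nu_k=\sigma_{\min}(A^k\bar\Sigma)\le|\det(A^k\bar\Sigma)|^{1/p}\le\max_iB_{\theta,i}^2 .$$

Hence $C_B\ge2\sqrt{2/3}>1$, and $\epsilon^{\rm id}\ge\|A-I\|\ge1-\rho(A)$, where $\rho(A)$ is the spectral radius. Since $C_\rho\ge1$ and $\rho_A>\rho(A)$, it follows that $\rho_A+C_\rho\epsilon^{\rm id}>1$ for every model and every choice of $N$, $k$, and $\tau$. ∎
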